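# Near-optimal sampling for kernel-based learning under bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed to learn a function of bounded reproducing kernel Hilbert space norm, uniformly on a compact set, when the labels carry bounded but otherwise arbitrary noise. Consider the squared-exponential kernel, and suppose that $n$ exact linear measurements of any kind can bring the worst-case error below the noise bound $\delta$. We prove that $\lceil(1+\varepsilon)n\rceil$ well-placed noisy samples bring it down to $C\delta$, and that $Cn$ such samples bring it down to $(1+\varepsilon)\delta$. The constant $C$ depends only on $\varepsilon$ and the input dimension. It is the same for every compact domain, lengthscale, norm bound and noise level. The model is given in closed form, and the sites come from a greedy rule followed by a thinning step. Versions of the second statement are also proved for log-concave spectral densities and, with kernel-dependent constants, for inverse multiquadric and Matérn kernels. Three examples show that oversampling, a dependence on the dimension, and a hypothesis on the kernel are all necessary.

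## 1 Introduction

A learned model can be used for robust control only if it comes with an envelope that is certain to contain the ground truth. Maddalena, Scharnhorst and Jones (2021) built such envelopes for kernel ridge regression (KRR) and support vector regression (SVR), assuming bounded noise and a known bound $\Gamma$ on the reproducing kernel Hilbert space (RKHS) norm. Their bounds contain the power function, which decreases as data are added. They also contain the noise level multiplied by the Lebesgue function of kernel interpolation, which may increase. The authors point out this conflict, observe it with the squared-exponential kernel, and recommend spreading the sites evenly and discarding those that are too close. Later work computed the tightest envelope for a given dataset (Scharnhorst et al., 2023; Lahr et al., 2026). These results assess the data at hand. They do not say how small the envelope can be made with $N$ samples, or where the samples should be taken.

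Two obstacles are classical (Micchelli and Rivlin, 1977; Plaskota, 1996). The worst-case error cannot fall below a noise level $\delta\le\Gamma$. Nor can it fall below $\Gamma d_N$, the best error achievable from $N$ exact linear measurements. The question is whether there is a third obstacle, namely an unavoidable amplification of the noise by every accurate method.

The best estimate we know of that holds on every compact set gives an error of order $\sqrt n\,(\delta+\Gamma d_n)$ from $2n$ samples (Krieg et al., 2024; Chkifa et al., 2026). For general kernels, constant amplification can require exponentially many samples (Kashin et al., 2023). More is known in special settings:

- Lebesgue constants are bounded for certain Sobolev kernels at quasi-uniform sites on closed manifolds (Hangelbroek et al., 2010).
- Amplification is polylogarithmic for classes of Fourier-diagonal kernels (Maran and Szepesvári, 2026).
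- For exact data, sampling errors have been compared with $d_n$ by Neumayer and Ullrich (2026).
- For polynomials on convex bodies, constant amplification needs only a number of points proportional to the dimension of the space (Dai and Prymak, 2024).

Polynomial results do not settle the kernel question. The space obtained by truncating a Taylor series can be larger than necessary by an arbitrary factor, for instance on a thin neighbourhood of a segment.

**Contributions:** We show that there is no third obstacle for the squared-exponential kernel. Let $E_N(\delta)$ be the smallest worst-case uniform error achievable from $N$ noisy samples. For every compact $\mathcal X\subset\mathbb R^m$ and every lengthscale, Theorem 2 gives

$$E_{\lceil(1+\varepsilon)n\rceil}(\delta)\le C\max\{\delta,\Gamma d_n\},\qquad E_{Cn}(\delta)\le(1+\varepsilon)\max\{\delta,\Gamma d_n\},$$

with an explicit $C=C(m,\varepsilon)$. The theorem also allows the noise bound to vary over the domain. The SVR model of Maddalena et al. attains the same guarantees up to a factor of two. Theorem 3 treats other standard kernels with $Cn$ samples.

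The proof rests on an error bound in which a ratio of two posterior standard deviations replaces the Lebesgue function, and on a subadditivity inequality for the effective dimension of products of squared-exponential kernels. Multiplying the target by a reproducing kernel is an idea in the spirit of de la Vallée Poussin means, which Bos and Vianello (2019) used with polynomial Christoffel functions. Our greedy rule is related to determinant-based design (Kiefer and Wolfowitz, 1960) and to the power-function rule of De Marchi et al. (2005). The thinning step adapts the barrier method of Batson et al. (2012).

**Notation:** $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. Hilbert spaces are real. We write $u^\top u'$ for the inner product, $uu^\top$ for the associated rank-one operator, and $\preceq$ for the semidefinite order. Multi-index notation is standard.

## 2 Problem setting

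Let $\mathcal X\subset\mathbb R^m$ be nonempty and compact. It may be finite, and no regularity is required of it. Let $k$ be a continuous positive-semidefinite kernel on $\mathbb R^m$ with $k(x,x)=1$, and let $\mathcal H$ be its RKHS. We choose sites $X=\{x_1,\dots,x_N\}\subset\mathcal X$ and observe

$$y_i=f(x_i)+\delta_i,\qquad i=1,\dots,N.$$

**Assumption 1.** The ground truth satisfies $f\in\mathcal H$ and $\|f\|_{\mathcal H}\le\Gamma$, where $\Gamma>0$.

**Assumption 2.** The noise satisfies $|\delta_i|\le\bar\delta(x_i)$, where $\bar\delta:\mathcal X\to\mathbb R$ is known and $\inf_{\mathcal X}\bar\delta>0$.

**Definition 1.** For $\delta\ge0$, $E_N(\delta)$ is the infimum, over all sets of at most $N$ sites and all maps from labels to models $s$, of the supremum of $|s(x)-f(x)|$ over $x\in\mathcal X$, $\|f\|_{\mathcal H}\le\Gamma$ and $|\delta_i|\le\delta$.

### 2.1 Kernels, widths and posterior covariances

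**Definition 2.** The power function of a finite-dimensional subspace $U\subset\mathcal H$, and the $n$-width, are

$$P_U(x)=\operatorname{dist}_{\mathcal H}(k(x,\cdot),U),\qquad d_n=\inf_{\dim U\le n}\ \sup_{x\in\mathcal X}P_U(x).$$

The usual power function is obtained when $U$ is spanned by kernel sections at the sites.

A *weight* is a finitely supported function $w:\mathcal X\to[0,\infty)$. Its support is the set of sites $X$, and $w_i=w(x_i)$. Let $\kappa$ be a positive-semidefinite kernel with $\kappa(x,x)=1$ and feature map $\phi$. Set $B(w)=\sum_iw_i\phi(x_i)\phi(x_i)^\top$ and

$$c(x,z)=\phi(x)^\top(I+B(w))^{-1}\phi(z),\qquad \sigma^2(x)=c(x,x)>0.$$

By Woodbury's identity, $c(x,z)=\kappa(x,z)-K_{xX}(K+W^{-1})^{-1}K_{Xz}$, where the matrices $K$, $K_{xX}$, $K_{Xz}$ contain values of $\kappa$ and $W=\operatorname{diag}(w_i)$. Thus $c$ is the Gaussian process posterior covariance for noise variances $1/w_i$. Write $c_x=c(x,\cdot)$. Taking $\phi(x)=\kappa(x,\cdot)$ shows that every $h\in\mathcal H_\kappa$ satisfies

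$$h(x)=\langle h,c_x\rangle_{\mathcal H_\kappa}+\sum_iw_ih(x_i)c_x(x_i).\tag{1}$$

In particular,

$$\sigma^2(x)=\|c_x\|^2_{\mathcal H_\kappa}+\sum_iw_ic_x(x_i)^2.\tag{2}$$

The *effective dimension* and the *information gain* of $w$ are

$$\mathcal D(w)=\operatorname{tr}\big(B(w)(I+B(w))^{-1}\big),\qquad \mathcal G(w)=\operatorname{tr}\log(I+B(w)).$$

Adding a mass $a$ to $w$ at $x$ increases $\mathcal G$ by $\log(1+a\sigma^2(x))$. The derivative of $\lambda\mapsto\mathcal G(\lambda w)$ at $\lambda=1$ is $\mathcal D(w)$.

We also use the product rule of Aronszajn (1950): if $f\in\mathcal H$ and $g\in\mathcal H_\kappa$, then $fg\in\mathcal H_{k\kappa}$ and $\|fg\|_{\mathcal H_{k\kappa}}\le\|f\|_{\mathcal H}\|g\|_{\mathcal H_\kappa}$.

## 3 Crafting models and choosing sites

### 3.1 The benchmark

We first record the classical lower bound.

**Proposition 1.** It holds that $E_N(\delta)\ge\max\{\min\{\delta,\Gamma\},\ \Gamma d_N\}$.

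*Proof.* If $\|g\|_{\mathcal H}\le\Gamma$ and $|g(x_i)|\le\delta$ for all $i$, then both $g$ and $-g$ can produce the labels $y=0$. Every method therefore has worst-case error at least $|g(x)|$ at $x$. The choice $g=\min\{\delta,\Gamma\}\,k(x,\cdot)$ gives the first bound. For the second, let $U$ be spanned by the sections $k(x_i,\cdot)$. If $P_U(x)>0$, let $g$ be the component of $k(x,\cdot)$ orthogonal to $U$, rescaled to norm $\Gamma$. Then $g$ vanishes at the sites and $g(x)=\Gamma P_U(x)$. ∎

The second argument applies equally to $N$ arbitrary bounded linear measurements, even if they are exact and chosen adaptively. One lets $U$ be spanned by the representers of the functionals selected when all answers are zero.

### 3.2 Ratio model analysis

Fix an auxiliary kernel $\kappa$ as above and a weight $w$, and put

$$v(x)=\Gamma^2/\bar\delta(x)^2,\qquad v_i=v(x_i).$$

Let $c,\sigma$ belong to the kernel $\kappa$ with weight $w$. Let $c^\times,\sigma_\times$ belong to the product kernel $k\kappa$ with weight $vw$. The *ratio model* is

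$$\hat s(x)=\frac1{\sigma^2(x)}\sum_iv_iw_i\,c^\times(x,x_i)\,c(x,x_i)\,y_i.\tag{3}$$

It multiplies the labels by the window $c_x$, applies weighted KRR with the kernel $k\kappa$, and divides by the value of the window at $x$.

**Theorem 1.** Under Assumptions 1 and 2, for any $\kappa$ and any weight $w$,

$$|\hat s(x)-f(x)|\le\Gamma\,\frac{\sigma_\times(x)}{\sigma(x)}\qquad\text{for all }x\in\mathbb R^m.\tag{4}$$

*Proof.* Let $h=fc_x$, so that $h(x)=\sigma^2(x)f(x)$. Identity (1) for the product kernel gives

$$\sigma^2(x)\big(f(x)-\hat s(x)\big)=\langle h,c^\times_x\rangle_{\mathcal H_{k\kappa}}-\sum_iv_iw_i\,c_x^\times(x_i)\,c_x(x_i)\,\delta_i.$$

By the Cauchy–Schwarz inequality and (2), the right-hand side has modulus at most

$$\sigma_\times(x)\Big(\|h\|_{\mathcal H_{k\kappa}}^2+\sum_iv_i\delta_i^2\,w_ic_x(x_i)^2\Big)^{1/2}.$$

The product rule gives $\|h\|_{\mathcal H_{k\kappa}}\le\Gamma\|c_x\|_{\mathcal H_\kappa}$, and $v_i\delta_i^2\le\Gamma^2$. By (2) again, the square root is at most $\Gamma\sigma(x)$. ∎

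It remains to find a weight with few sites for which (4) is comparable to $\bar\delta(x)$ throughout $\mathcal X$. For this we must control the cost of passing from $(\kappa,w)$ to $(k\kappa,vw)$.

### 3.3 Products of squared-exponential kernels

For $t>0$, let $k_t(x,z)=\exp(-t\|x-z\|_2^2/2)$, the kernel with lengthscale $t^{-1/2}$. Note that $k_\tau k_t=k_{\tau+t}$. Objects associated with $k_t$ carry the subscript $t$. The components of

$$\phi_t(x)=\Big(e^{-t\|x\|_2^2/2}\,\frac{t^{|\alpha|/2}x^\alpha}{\sqrt{\alpha!}}\Big)_{\alpha\in\mathbb N_0^m}\tag{5}$$

form an orthonormal basis of $\mathcal H_t$ (Steinwart et al., 2006). We identify $\mathcal H_t$ with $\ell^2=\ell^2(\mathbb N_0^m)$, so that $k_t(x,\cdot)$ corresponds to $\phi_t(x)$.

**Lemma 1.** Let $\tau,t>0$ and let $v:\mathcal X\to(0,\infty)$ be bounded. Suppose that a subspace $U\subset\mathcal H_t$ of dimension at most $n$ satisfies $q:=\sup_{\mathcal X}vP_U^2<1$. Put $\Lambda=\sup_{\mathcal X}v/(1-q)$. Then every weight $w$ satisfies

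$$\frac{\mathcal D_{\tau+t}(vw)}{(\tau+t)^m}\le\frac{\mathcal D_\tau(w)}{\tau^m}+\frac n{t^m},\qquad \frac{\mathcal G_{\tau+t}(vw)}{(\tau+t)^m}\le\frac{\mathcal G_\tau(w)}{\tau^m}+\frac{n\log(1+\Lambda)}{t^m}.$$

*Proof.* Put $p=\tau/(\tau+t)$ and $b_{\alpha\beta}=\binom{\alpha+\beta}{\alpha}p^{|\alpha|}(1-p)^{|\beta|}$. Define $V:\ell^2\to\ell^2\otimes\ell^2$ on the standard basis by

$$Ve_\gamma=\sum_{\alpha+\beta=\gamma}\sqrt{b_{\alpha\beta}}\ e_\alpha\otimes e_\beta.$$

This is the beam-splitter map of quantum optics. It is an isometry by the binomial theorem, and comparing coefficients in (5) gives

$$V\phi_{\tau+t}(x)=\phi_\tau(x)\otimes\phi_t(x).\tag{6}$$

The negative binomial series gives $\sum_\beta b_{\alpha\beta}=p^{-m}$ for each $\alpha$, and $\sum_\alpha b_{\alpha\beta}=(1-p)^{-m}$ for each $\beta$. Let $T\succeq0$ have finite rank. For fixed $\gamma$, the index $\beta$ determines $\alpha$, so

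$$(Ve_\gamma)^\top(T\otimes I)Ve_\gamma=\sum_{\alpha+\beta=\gamma}b_{\alpha\beta}T_{\alpha\alpha}.$$

Summing over $\gamma$, and arguing symmetrically for the other factor, we obtain

$$\operatorname{tr}V^\top(T\otimes I)V=p^{-m}\operatorname{tr}T,\qquad \operatorname{tr}V^\top(I\otimes T)V=(1-p)^{-m}\operatorname{tr}T.\tag{7}$$

Let $\Pi$ be the orthogonal projection onto $U$. For $x\in\mathcal X$,

$$v(x)\,\phi_t(x)^\top(I+\Lambda\Pi)^{-1}\phi_t(x)\le v(x)P_U(x)^2+\frac{v(x)}{1+\Lambda}\le1.$$

Hence $v(x)\phi_t(x)\phi_t(x)^\top\preceq I+\Lambda\Pi$. Write $B=B_\tau(w)$ and $B_\times=B_{\tau+t}(vw)$. By (6),

$$VB_\times V^\top=\sum_iw_i\,\phi_\tau(x_i)\phi_\tau(x_i)^\top\otimes v_i\,\phi_t(x_i)\phi_t(x_i)^\top\preceq B\otimes(I+\Lambda\Pi).$$

Let $g(u)$ be either $u/(1+u)$ or $\log(1+u)$. Both functions vanish at zero and are operator monotone on $[0,\infty)$, that is, they preserve $\preceq$. Moreover, $g((1+\Lambda)u)\le g(u)+a$, with $a=1$ in the first case and $a=\log(1+\Lambda)$ in the second. Therefore

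$$\begin{aligned}Vg(B_\times)V^\top=g(VB_\times V^\top)&\preceq g(B)\otimes(I-\Pi)+g((1+\Lambda)B)\otimes\Pi\\&\preceq g(B)\otimes I+a\,I\otimes\Pi.\end{aligned}$$

Multiply by $V^\top$ on the left and $V$ on the right, and take traces using (7):

$$\operatorname{tr}g(B_\times)\le p^{-m}\operatorname{tr}g(B)+(1-p)^{-m}an.$$

Division by $(\tau+t)^m$ gives both claims. ∎

The domain enters this lemma only through $n$. This is why the constants below do not depend on $\mathcal X$.

### 3.4 Site selection

We will first build a weight with small effective dimension, and then thin its support with the following lemma. It is a variant of the results of Batson et al. (2012), Boutsidis et al. (2014) and Chkifa et al. (2026), with both dimensions replaced by traces.

**Lemma 2.** Let $(\xi_i)$ and $(\zeta_i)$ be finite families of nonzero vectors in two Hilbert spaces, with a common index set. Put $G=\sum_i\xi_i\xi_i^\top$ and $H=\sum_i\zeta_i\zeta_i^\top$. Suppose that $\operatorname{tr}G\le r^2N$ and $\operatorname{tr}H\le r'^2N$, where $N\in\mathbb N$, $0<r<1$ and $r'>0$. Then there are numbers $a_i\ge0$, at most $N$ of them nonzero, such that

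$$\sum_ia_i\xi_i\xi_i^\top\succeq G-rI,\qquad \sum_ia_i\zeta_i\zeta_i^\top\preceq\frac{1+r'}{1-r}(H+r'I).$$

*Proof.* See Appendix A. ∎

In the next result, $J=1$ suffices for the squared-exponential kernel. Larger values of $J$ are used in Section 3.6.

**Proposition 2.** Let $k=k_t$, $v=\Gamma^2/\bar\delta^2$ and $J,n\in\mathbb N$. Suppose that a subspace $U\subset\mathcal H_{t/J}$ of dimension at most $n$ satisfies $\sup_{\mathcal X}v^{1/J}P_U^2<1$. Fix $p\in(0,1)$, $A>p^{-m}$ and $\theta>1$. Take $\kappa=k_\tau$ with $\tau=pt/(1-p)$, and put

$$D=\frac{J^{m+1}n}{(1-p)^m\,(1-p^{-m}/A)}.$$

For every integer $N>D$, there is a weight with at most $N$ sites such that

$$\Gamma\,\frac{\sigma_\times(x)}{\sigma(x)}\le\sqrt\theta\ \frac{\sqrt A+r}{1-r}\ \bar\delta(x)\quad\text{for all }x\in\mathcal X,\qquad\text{where } r=\sqrt{D/N}.\tag{8}$$

*Proof.* Apply Lemma 1 $J$ times, each time adding $t/J$ to the kernel parameter and multiplying the weight by $v^{1/J}$. With $n'=J^{m+1}n/(1-p)^m$ and a finite $\Lambda$ independent of $w$, this gives

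$$\mathcal D_{\tau+t}(vw)\le p^{-m}\mathcal D_\tau(w)+n',\qquad \mathcal G_{\tau+t}(vw)\le p^{-m}\mathcal G_\tau(w)+n'\log(1+\Lambda).\tag{9}$$

Consider the potential

$$F(w)=\mathcal G_{\tau+t}(vw)-A\,\mathcal G_\tau(w).$$

Since $A>p^{-m}$, (9) shows that $F(w)\le n'\log(1+\Lambda)$ for every weight.

*Greedy stage.* Start from $w=0$. As long as some $x\in\mathcal X$ has $v(x)\sigma_\times^2(x)>\theta A\sigma^2(x)$, perform the following round:

1. Add the mass $(1-1/\theta)/(A\sigma^2(x))$ to $w$ at $x$.
2. Replace $w$ by $\lambda w$, where $\lambda$ maximizes $F(\lambda w)$ over $[0,1]$.

The first step increases $\mathcal G_{\tau+t}(vw)$ by at least $\log\theta$, and increases $A\mathcal G_\tau(w)$ by at most $1-1/\theta$. The second does not decrease $F$. Each round thus gains at least $\log\theta-1+1/\theta>0$. As $F(0)=0$, the procedure stops after at most

$$\frac{n'\log(1+\Lambda)}{\log\theta-1+1/\theta}\tag{10}$$

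rounds. At that point,

$$v(x)\sigma_\times^2(x)\le\theta A\sigma^2(x)\qquad\text{for all }x\in\mathcal X.\tag{11}$$

If $w=0$, we are done. Otherwise, the last rescaling ensures that $\lambda=1$ maximizes $F(\lambda w)$ over $[0,1]$. The derivative there is nonnegative, which means $\mathcal D_{\tau+t}(vw)\ge A\mathcal D_\tau(w)$. Together with the first inequality in (9), this yields

$$\mathcal D_{\tau+t}(vw)\le D,\qquad \mathcal D_\tau(w)\le D/A.\tag{12}$$

*Thinning stage.* With $B=B_\tau(w)$ and $B_\times=B_{\tau+t}(vw)$, set

$$\xi_i=\sqrt{v_iw_i}\,(I+B_\times)^{-1/2}\phi_{\tau+t}(x_i),\qquad \zeta_i=\sqrt{w_i}\,(I+B)^{-1/2}\phi_\tau(x_i).$$

Then $G=I-(I+B_\times)^{-1}$ and $H=I-(I+B)^{-1}\preceq I$. By (12), Lemma 2 applies with $r'=r/\sqrt A$. Its conclusions imply

$$I-G+\sum_ia_i\xi_i\xi_i^\top\succeq(1-r)I,\qquad I-H+\sum_ia_i\zeta_i\zeta_i^\top\preceq\frac{(1+r')^2}{1-r}I.$$

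For the weight $w_i'=a_iw_i$, which has at most $N$ sites, these inequalities say that

$$I+B_{\tau+t}(vw')\succeq(1-r)(I+B_\times),\qquad I+B_\tau(w')\preceq\frac{(1+r')^2}{1-r}(I+B).$$

Taking inverses shows that replacing $w$ by $w'$ multiplies $\sigma_\times(x)/\sigma(x)$ by at most $(1+r')/(1-r)$ at every $x$. Combining this with (11) proves (8). ∎

We can now state the main result.

**Theorem 2.** Let $k$ be a squared-exponential kernel with any lengthscale, let $\mathcal X\subset\mathbb R^m$ be compact, and let Assumptions 1 and 2 hold. Let $n\in\mathbb N$, and suppose that a subspace $U\subset\mathcal H$ of dimension at most $n$ satisfies

$$\sup_{x\in\mathcal X}\ \Gamma P_U(x)/\bar\delta(x)<1.$$

For $0<\varepsilon\le1$, put $M=\varepsilon^{-3}(5m/\varepsilon)^m$.

**(a)** There is a ratio model with at most $\lceil(1+\varepsilon)n\rceil$ sites such that $|\hat s(x)-f(x)|\le64\sqrt M\,\bar\delta(x)$ for all $x\in\mathcal X$.

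**(b)** There is a ratio model with at most $\lceil500Mn\rceil$ sites such that $|\hat s(x)-f(x)|\le(1+\varepsilon)\,\bar\delta(x)$ for all $x\in\mathcal X$.

The sites and weights do not depend on the labels. In particular, for all $n\in\mathbb N$ and $\delta\ge0$,

$$E_{\lceil(1+\varepsilon)n\rceil}(\delta)\le64\sqrt M\max\{\delta,\Gamma d_n\},\qquad E_{\lceil500Mn\rceil}(\delta)\le(1+\varepsilon)\max\{\delta,\Gamma d_n\}.\tag{13}$$

*Proof.* We combine Theorem 1 with Proposition 2 for $J=1$. Put $b=1+\varepsilon/4$, and note that $1-b^{-1/m}\ge(1-b^{-1})/m\ge\varepsilon/(5m)$.

For (a), take $p=1-b^{-1/m}$, $A=p^{-m}(1+4/\varepsilon)$, $\theta=2$ and $N=\lceil(1+\varepsilon)n\rceil$. Then $D=b^2n$. Hence $1-r^2\ge1-b^2/(1+\varepsilon)\ge7\varepsilon/32$, and so $1-r\ge\varepsilon/10$. Also $1\le A\le(5/\varepsilon)(5m/\varepsilon)^m$. The factor in (8) is therefore at most $20\sqrt{2A}/\varepsilon\le64\sqrt M$.

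For (b), take $p=b^{-1/m}$, $A=b^2$, $\theta=b$ and $N=\lceil500Mn\rceil$. Then $D\le(5/\varepsilon)(5m/\varepsilon)^mn$, so $r\le\varepsilon/10$. The factor in (8) is at most $(1+\varepsilon/8)(1+7\varepsilon/20)(1+\varepsilon/9)$. This expression is convex in $\varepsilon\in[0,1]$, equals $1$ at $0$, and is less than $2$ at $1$. It is thus at most $1+\varepsilon$.

For (13), take any constant $\bar\delta>\max\{\delta,\Gamma d_n\}$. A suitable $U$ exists by the definition of $d_n$. Now let $\bar\delta$ decrease to that maximum. ∎

Since $\mathcal X$ is arbitrary, a linear change of variables extends the theorem to anisotropic lengthscales with the same constants.

### 3.5 Support vector regression analysis

The SVR model $s^\star$ of Maddalena et al. minimizes $\|s\|_{\mathcal H}$ subject to $|s(x_i)-y_i|\le\bar\delta(x_i)$ for all $i$. To assess it, define for $x\in\mathbb R^m$

$$e_\infty(x)=\sup\{g(x):\ \|g\|_{\mathcal H}\le\Gamma,\ |g|\le\bar\delta\text{ on }\mathcal X\}.$$

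By the argument of Proposition 1, no method has a smaller worst-case error at $x$, even if it receives a noisy label at *every* point of $\mathcal X$. Clearly $e_\infty\le\bar\delta$ on $\mathcal X$.

**Corollary 1.** In the setting of Theorem 2, use the sites from (a) or (b), and let $C_\ast=64\sqrt M$ or $C_\ast=1+\varepsilon$, respectively. Then

$$|s^\star(x)-f(x)|\le2C_\ast\,e_\infty(x)\qquad\text{for all }x\in\mathbb R^m.$$

*Proof.* Since $f$ is feasible, $\|s^\star\|_{\mathcal H}\le\Gamma$. Thus $g=(s^\star-f)/2$ has norm at most $\Gamma$ and satisfies $|g(x_i)|\le\bar\delta(x_i)$. Theorem 2, applied to the ground truth $g$ with zero labels, gives $|g|\le C_\ast\bar\delta$ on $\mathcal X$. Both $g/C_\ast$ and $-g/C_\ast$ are therefore admissible in the definition of $e_\infty$. ∎

### 3.6 Other kernels

Let $k(x,z)=\int\cos(\omega^\top(x-z))\rho(\omega)\,d\omega$, where $\rho$ is an even probability density on $\mathbb R^m$.

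**Theorem 3.** Fix $0<\varepsilon\le1$. In each of the following cases there is a constant $C$ for which the stated inequality holds for all compact $\mathcal X$, all $n\in\mathbb N$, and all $\Gamma>0$, $\delta\ge0$.

**(a)** If $\rho$ is log-concave, then $E_{Cn}(\delta)\le(1+\varepsilon)\delta+C\Gamma d_n^2$, with $C=C(m,\varepsilon)$.

**(b)** If $k(x,z)=(1+\|x-z\|_2^2/\ell^2)^{-\beta}$ with $\ell,\beta>0$, the same inequality holds with $C=C(m,\beta,\varepsilon)$.

**(c)** If $\rho$ lies between two positive multiples of $(1+\|\omega\|_2^2)^{-\nu-m/2}$ for some $\nu>0$, then $E_{Cn}(\delta)\le(1+\varepsilon)\delta+C\Gamma d_n$, with $C=C(k,\varepsilon)$.

*Proof.* See Appendix B. ∎

Part (c) covers the Matérn kernels. Its proof uses only classical local arguments, and it is included for completeness.

In cases (a) and (b), which include the squared-exponential kernel, the square on $d_n$ determines the sample complexity up to a constant factor. Let $N^\ast$ be the least $N$ with $E_N(\delta)\le2\delta$, and let $n^\ast$ be the least $n$ with $\Gamma d_n\le2\delta$. Proposition 1 and Theorem 3 with $\varepsilon=1/2$ give

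$$n^\ast\le N^\ast\le Cn^\ast\qquad\text{whenever }0<\delta\le\Gamma/(8C).$$

## 4 Discussion

### 4.1 Accuracy and noise amplification

Write the ratio model as $\hat s(x)=\sum_iu_i(x)y_i$. Under a constant noise bound $\delta$, its worst-case error at $x$ equals

$$\Gamma\,\Big\|k(x,\cdot)-\sum_iu_i(x)k(x_i,\cdot)\Big\|_{\mathcal H}+\delta\sum_i|u_i(x)|.$$

The norm plays the role of the power function, and the last sum that of the Lebesgue function. Fix $\eta>d_n$ and apply Theorem 2 with $\bar\delta=\Gamma\eta$. The norm is then at most $C_\ast\eta$ and the sum is at most $C_\ast$, simultaneously on all of $\mathcal X$.

Thus slight oversampling removes the conflict between these two quantities for the squared-exponential kernel. The same sites and coefficients give error at most $C_\ast\max\{\delta,\Gamma\eta\}$ for every $\Gamma$ and $\delta$. This says nothing about the conditioning of the kernel matrices, which can still be poor.

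### 4.2 The effects of discarding data

Let $\mathcal X$ be the set of sites of an existing dataset, however clustered. Corollary 1 selects at most $\lceil(1+\varepsilon)n\rceil$ of them without looking at the labels. At every query point, including points far from the data, the SVR error is then within a factor $128\sqrt M$ of the best worst-case error obtainable from the full dataset. This gives a guarantee for the pruning suggested by Maddalena et al. The comparison is between worst cases: for particular labels, the full dataset may give a narrower envelope.

The greedy stage needs neither $U$ nor $n$. Each round requires a search for a point violating (11), which is a finite scan in this setting, and a scalar maximization. By (10), a constant noise bound with $2\Gamma d_n\le\delta\le\Gamma$ leads to $O(n\log(2\Gamma/\delta))$ rounds for fixed $m$ and $\varepsilon$.

### 4.3 On the connections with Gaussian process bounds

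Take $\kappa\equiv1$ and $w_i=\Gamma^{-2}$ in Theorem 1. Then $\hat s$ is the posterior mean for noise variances $\bar\delta(x_i)^2$, and (4) becomes

$$|\hat s(x)-f(x)|\le\sigma_\times(x)\sqrt{\Gamma^2+N}.$$

This is the bound of Hashimoto et al. (2022) without its label-dependent correction. The factor $\sqrt N$ arises because a constant window charges each query point for the noise at all $N$ sites. With a nonconstant auxiliary kernel, the window adapts to the query point and to the geometry of the sites.

## 5 Examples

The following examples show that three features of the results are necessary. Each uses the observation that opens the proof of Proposition 1.

### 5.1 Some oversampling is necessary

Let $\mathcal X=[-1,1]$. Suppose that $E_n(\delta)\le C\max\{\delta,\Gamma d_n\}$ held for $k_t$ with one constant $C$ for all $n,t,\Gamma,\delta$. Fix $n$, and take $\delta=1$ and $\Gamma=t^{-(2n-1)/4}$ with $t$ small. The first $n$ basis functions in (5) give $d_n\le t^{n/2}$, so $\Gamma d_n\le1$. There is then a set of at most $n$ sites allowing worst-case error at most $2C$.

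Let $Q$ be any polynomial of degree less than $n$ with $\max_{\mathcal X}|Q|=1$. By (5), the function $g=4Ce^{-tx^2/2}Q$ has norm $O(t^{-(n-1)/2})=o(\Gamma)$, uniformly in $Q$. For small $t$, we have $\max_{\mathcal X}|g|>2C$, so $|g|$ must exceed $1$ at some site. Hence $\max_i|Q(x_i)|\ge1/(4C)$.

Polynomial interpolation at these sites would thus have Lebesgue constant at most $4C$. For large $n$, this contradicts Faber's theorem that the constant is at least a fixed multiple of $\log n$. So $\varepsilon=0$ is impossible in Theorem 2(a).

### 5.2 The constants must depend on the dimension

Let $\mathcal X=\{-1,1\}^m$ and take any $N$ sites. By Hoeffding's inequality and a union bound, some choice of signs makes $g(x)=\sum_j\pm x^{(j)}$ at most $\delta=\sqrt{2m\log(4N)}$ in modulus at all sites. Here $x^{(j)}$ is the $j$th coordinate. The maximum of $g$ on $\mathcal X$ is $m$.

On $\mathcal X$, the function $g$ agrees with an element of $\mathcal H_t$ of norm $O(t^{-1/2})$, while $d_{m+1}=O(t)$. For $\Gamma=t^{-3/4}$ and small $t$, we therefore have $\Gamma d_{m+1}\le\delta$ and

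$$E_N(\delta)\ge\delta\sqrt{\frac{m}{2\log(4N)}}.$$

The error factor in Theorem 2(a) must thus grow with $m$, and the oversampling factor in (b) must grow at least exponentially.

### 5.3 Stationarity and analyticity are not enough

This example is modelled on the lacunary construction of Kashin et al. (2023). Let $\mathcal X=[0,2\pi]$ and $k(x,z)=\frac1n\sum_{j=1}^n\cos(4^j(x-z))$, so that $d_{2n}=0$. Each function $g(x)=\sum_j\pm\cos(4^jx)$ has norm $\Gamma=n$.

The set where the $j$th term is at least $1/2$ consists of intervals of length $(2\pi/3)4^{-j}$, repeated with period $2\pi4^{-j}$. Each such interval contains one for the next term, so $\max_{\mathcal X} g\ge n/2$. For any $N$ sites, some choice of signs gives $|g(x_i)|\le\delta=\sqrt{2n\log(4N)}$, as above. Therefore

$$E_N(\delta)\ge\delta\sqrt{\frac n{8\log(4N)}}.$$

Constant amplification requires exponentially many samples here, although the input is one-dimensional.

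## 6 Final remarks

For the squared-exponential kernel in a fixed dimension, bounded noise adds essentially nothing to the number of measurements needed to reach a constant multiple of the noise level. This holds uniformly over compact domains and lengthscales.

Three questions remain open. Our oversampling factor in Theorem 2(b) grows like $(5m/\varepsilon)^m$, whereas Section 5.2 gives only an exponential lower bound. We do not know whether $(1+\varepsilon)n$ samples suffice for all the kernels in Theorem 3. Nor do we know whether a single weighted KRR model can match the ratio model and SVR.

## Appendix A. Proof of Lemma 2

It suffices to work in the spans of the two families, where $G$ and $H$ are positive definite. Put $\mu=(1+r')/(1-r)$, $\Phi(Y)=\operatorname{tr}(GY^{-1})$ and $\Psi(Z)=\operatorname{tr}(HZ^{-1})$. We maintain positive definite matrices $Y,Z$ with

$$\Phi(Y)\le rN,\qquad\Psi(Z)\le r'N/\mu.\tag{14}$$

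The initial values $Y=rI$ and $Z=\mu r'I$ qualify.

Given $Y$ and $Z$, set $\tilde Y=Y-G/N$ and $\tilde Z=Z+\mu H/N$. Since $G\preceq\Phi(Y)Y$ and $r<1$, the matrix $\tilde Y$ is positive definite. Define

$$l_i=\frac{\xi_i^\top\tilde Y^{-1}G\tilde Y^{-1}\xi_i}{\Phi(\tilde Y)-\Phi(Y)}-\xi_i^\top\tilde Y^{-1}\xi_i,\qquad u_i=\frac{\zeta_i^\top\tilde Z^{-1}H\tilde Z^{-1}\zeta_i}{\Psi(Z)-\Psi(\tilde Z)}+\zeta_i^\top\tilde Z^{-1}\zeta_i>0.$$

Suppose that $l_i\ge u_i$ for some $i$, and let $a=1/u_i$. Then $a\zeta_i^\top\tilde Z^{-1}\zeta_i<1$, so both

$$Y^+=\tilde Y+a\xi_i\xi_i^\top\qquad\text{and}\qquad Z^+=\tilde Z-a\zeta_i\zeta_i^\top$$

are positive definite. The Sherman–Morrison formula gives

$$\Phi(Y^+)=\Phi(\tilde Y)-\frac{\xi_i^\top\tilde Y^{-1}G\tilde Y^{-1}\xi_i}{u_i+\xi_i^\top\tilde Y^{-1}\xi_i}\le\Phi(Y),\qquad \Psi(Z^+)=\Psi(\tilde Z)+\frac{\zeta_i^\top\tilde Z^{-1}H\tilde Z^{-1}\zeta_i}{u_i-\zeta_i^\top\tilde Z^{-1}\zeta_i}=\Psi(Z).$$

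Thus (14) is preserved. To see that such an index exists, we show that $\sum_il_i\ge\sum_iu_i$.

Let $\lambda_j$ be the eigenvalues of $G^{1/2}Y^{-1}G^{1/2}$, and $\tilde\lambda_j$ the corresponding ones for $\tilde Y$. They satisfy $\tilde\lambda_j-\lambda_j=\lambda_j\tilde\lambda_j/N$. Put $S=\sum_j\lambda_j\tilde\lambda_j$, so that $\Phi(\tilde Y)=\Phi(Y)+S/N$. By the Cauchy–Schwarz inequality,

$$\sum_j\tilde\lambda_j^2=S+\frac1N\sum_j\lambda_j\tilde\lambda_j^2\ge S+\frac{S^2}{N\Phi(Y)}.$$

Since $\Phi(Y)\le rN<N$, it follows that

$$\sum_il_i=\frac NS\sum_j\tilde\lambda_j^2-\Phi(\tilde Y)\ge N+\frac S{\Phi(Y)}-\Phi(Y)-\frac SN\ge(1-r)N.$$

Now let $\lambda_j$ and $\tilde\lambda_j$ denote the eigenvalues of $H^{1/2}Z^{-1}H^{1/2}$ and $H^{1/2}\tilde Z^{-1}H^{1/2}$. Here $\lambda_j-\tilde\lambda_j=\mu\lambda_j\tilde\lambda_j/N>0$, so

$$\sum_iu_i=\frac N\mu\,\frac{\sum_j\tilde\lambda_j^2}{\sum_j\lambda_j\tilde\lambda_j}+\sum_j\tilde\lambda_j\le\frac N\mu+\Psi(Z)\le(1-r)N.$$

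The update can therefore be performed $N$ times. Let $a_i$ be the total coefficient given to index $i$. The final matrices are

$$rI-G+\sum_ia_i\xi_i\xi_i^\top\qquad\text{and}\qquad\mu(r'I+H)-\sum_ia_i\zeta_i\zeta_i^\top.$$

Both are positive definite, which proves the lemma. ∎

## Appendix B. Proof of Theorem 3

Here $|\omega|$ denotes the Euclidean norm and $\mathbb B$ the closed unit ball.

**Comparing two kernels.** The kernel with spectral density $\rho$ has the feature map $\psi_\rho(x)=\sqrt{\rho(\omega)}\,(\cos\omega^\top x,\sin\omega^\top x)$ in $L^2(\mathbb R^m;\mathbb R^2)$. Widths can be computed from any feature map, by projecting onto its closed span.

Suppose that $\int(\rho_1-a^2\rho_2)_+\le b^2$. Let $T$ be multiplication by $(\min\{\rho_1,a^2\rho_2\}/\rho_2)^{1/2}$, taken as zero where $\rho_2=0$. Then $\|T\|\le a$ and $\|\psi_{\rho_1}(x)-T\psi_{\rho_2}(x)\|\le b$ for all $x$. Consequently,

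$$d_n(\rho_1)\le a\,d_n(\rho_2)+b.\tag{15}$$

Moreover, any $f$ of norm at most $\Gamma$ in $\mathcal H_{\rho_1}$ has the form $u^\top\psi_{\rho_1}(\cdot)$ with $\|u\|\le\Gamma$. The function $f_1=(Tu)^\top\psi_{\rho_2}(\cdot)$ satisfies

$$\|f_1\|_{\mathcal H_{\rho_2}}\le a\Gamma,\qquad\sup_{\mathbb R^m}|f-f_1|\le b\Gamma.\tag{16}$$

**A property shared by cases (a) and (b).** We claim that there are $R\ge1$ and $L_0$ with the following property. For each $L\ge L_0$, an invertible linear change of frequency variables turns $\rho$ into a probability density satisfying

$$\rho\ge e^{-L}\ \text{ on }\mathbb B,\qquad\int\big(\rho-e^{RL}\mathbf 1_{R\mathbb B}\big)_+\le e^{-4L}.\tag{17}$$

In case (a), take $\rho$ upper semicontinuous. Its maximum is $\rho(0)$, and for $u>0$ the set $S_u=\{\rho\ge e^{-u}\rho(0)\}$ is a symmetric convex body. Log-concavity gives $S_{24u}\subset24S_u$. It also gives, outside $S_u$,

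$$\rho(\omega)\le e^{-u/2}\sqrt{\rho(0)\rho(\omega)}\le e^{-u/2}\rho(\omega/2).$$

The mass outside $S_u$ is thus at most $2^me^{-u/2}$. By John's ellipsoid theorem, we may choose coordinates with $\mathbb B\subset S_{L/2}\subset\sqrt m\,\mathbb B$. For $L\ge L_0(m)$, the mass of $S_{L/2}$ lies between $1/2$ and $1$, which forces $e^{-L/2}\le\rho(0)\le e^L$. The mass outside $24\sqrt m\,\mathbb B\supset S_{12L}$ is at most $2^me^{-6L}\le e^{-4L}$. Hence (17) holds with $R=24\sqrt m$.

In case (b), rescale so that $\ell=1$. The density is a multiple of $|\omega|^{\beta-m/2}K_{\beta-m/2}(|\omega|)$, where $K$ is the modified Bessel function (Wendland, 2004, Chapters 6 and 8). It is positive and radially decreasing, satisfies $\log\rho(\omega)\sim-|\omega|$ at infinity, and has $\int\rho^{1+\gamma}<\infty$ for some $\gamma>0$. Replace it by $(L/2)^m\rho(L\omega/2)$. The new density is at least $e^{-L/2-o(L)}$ on $\mathbb B$. Its mass outside $R\mathbb B$ is at most $e^{-RL/2+o(L)}$, and its mass where it exceeds $e^{RL}$ is at most $e^{-\gamma RL+o(L)}$. Hence (17) holds with $R$ and $L_0$ depending only on $m$ and $\beta$.

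**Proof of (a) and (b).** Put $J=\lceil6R^2+8\rceil$. Take any $\eta=e^{-L}>d_n$. Let $L_1\ge L_0$ be a sufficiently large constant, depending only on $m$, $R$ and $L_0$. If $L<L_1$, the zero model has error at most $\Gamma\le e^{2L_1}\Gamma\eta^2$.

Otherwise, change variables so that (17) holds, transforming $\mathcal X$ accordingly. This preserves $d_n$ and $E_N$. Put $t_0=1/(4L)$ and $t=Jt_0$. Write $g_t$ for the density of $\mathcal N(0,tI)$, which is the spectral density of $k_t$.

On $\mathbb B$, we have $g_{t_0}\le L^{m/2}\le L^{m/2}e^L\rho$. By Chernoff's bound, the mass of $g_{t_0}$ outside $\mathbb B$ is at most $2^{m/2}e^{-L}$. Thus (15) gives

$$d_n(g_{t_0})\le\big(L^{m/4}+2^{m/4}\big)e^{-L/2}<e^{-L/4}.\tag{18}$$

Since $L\ge L_1$, we may assume $2\pi t\le1$. Then $g_t\ge e^{-2R^2L}$ on $R\mathbb B$, so $e^{RL}\mathbf 1_{R\mathbb B}\le e^{3R^2L}g_t$. By (16) and (17), $f$ is uniformly within $\Gamma\eta^2$ of a function $f_1\in\mathcal H_t$ of norm at most $\Gamma_1=e^{3R^2L/2}\Gamma$.

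The labels are samples of $f_1$ with noise bound $\bar\delta=\delta+\Gamma\eta^2$. The constant $v=\Gamma_1^2/\bar\delta^2$ is at most $e^{(3R^2+4)L}$, so $v^{1/J}\le e^{L/2}$. By (18), the hypothesis of Proposition 2 holds. With the parameters from the proof of Theorem 2(b), at most $\lceil500MJ^{m+1}n\rceil$ sites recover $f_1$ to within $(1+\varepsilon)\bar\delta$. They therefore recover $f$ to within $(1+\varepsilon)\delta+3\Gamma\eta^2$. Letting $\eta\downarrow d_n$ completes the proof.

**Proof of (c).** For $h=1,\frac12,\frac14,\dots$, let $n_h$ be the number of half-open cubes of the grid $h\mathbb Z^m$ that meet $\mathcal X$. If $n_h<2^{m+1}n$ for every $h$, then $\mathcal X$ has fewer than $2^{m+1}n$ points, and we sample all of them. Otherwise, let $h$ be the largest value with $n_h\ge2^{m+1}n$.

Using cubes whose indices have the same parity in each coordinate, we find $2n$ points of $\mathcal X$ at mutual distance at least $h$. All eigenvalues of their kernel matrix are at least $c_1h^{2\nu}$, where $c_1>0$ depends only on $k$ (Wendland, 2004, Theorem 12.3). If $\dim U\le n$, the sum of $P_U^2$ over these points is at least the sum of the $n$ smallest eigenvalues. Hence $d_n^2\ge c_1h^{2\nu}/2$. If $h=1$, the zero model suffices. If $h<1$, then $n_h\le2^mn_{2h}<2^{2m+1}n$.

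On each cube, $f$ is within $c_2\Gamma h^\nu$ of a polynomial of degree at most $\lceil\nu\rceil$. To see this, discard the frequencies $|\omega|>1/h$ in $f=u^\top\psi_\rho(\cdot)$, and replace the remaining sines and cosines by their Taylor polynomials at the centre. By the Cauchy–Schwarz inequality, the squared error is at most a constant times

$$\Gamma^2\int\min\{1,(h|\omega|)^{2\lceil\nu\rceil+2}\}\,\rho(\omega)\,d\omega=O(\Gamma^2h^{2\nu}).$$

Restrict these polynomials to the part of $\mathcal X$ in the cube, with the supremum norm. The evaluation functionals lie in the unit ball of the dual space, whose dimension is bounded in terms of $m$ and $\nu$. They thus contain an $\varepsilon/2$-net whose size depends only on $m,\nu,\varepsilon$. The norm of each polynomial is at most $1+\varepsilon$ times its largest modulus at the corresponding sites.

By the Hahn–Banach theorem, every evaluation functional is a combination of those in the net, with coefficients of absolute sum at most $1+\varepsilon$. Applying these coefficients to the labels gives error at most $(1+\varepsilon)\delta+3c_2\Gamma h^\nu$. The total number of sites is $O(n)$, and $h^\nu=O(d_n)$. ∎
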